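# Dimension Limits for Goodness-of-fit Tests that Compare a Nonparametric Estimator with the Null Conditional Distribution Function

Claude

*Autonomous unpublished manuscript*

**Key-words:** Bootstrap, Conditional distribution function, Cramér-von Mises statistic, Minimax lower bound, Undersmoothing.

## Abstract

The omnibus test of Ducharme and Ferrigno rejects a model for a conditional distribution function when it lies too far, in Cramér-von Mises distance, from a local polynomial estimator. Its assumptions force $d<4s$, where $d$ is the number of covariates and $s$ the smoothness. We study how far this restriction can be relaxed by changing the estimator or the critical value. The design is uniform, simple null hypotheses and alternatives range over a Hölder ball, and the two error probabilities sum to less than $1/2$. The estimator is bounded and does not use the null, but is otherwise arbitrary.

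If the critical value does not depend on the null, a uniformly consistent estimator can yield a minimax rate-optimal test if and only if $d<4s$. If the critical value may contain a term computed from the null and the design, as with the bootstrap, no rate-optimal estimator yields a rate-optimal test when $d>(2+2\sqrt5)s$. For the unweighted distance this second limit is also sharp, and it is attained by an estimator that is a proper distribution function.

## 1. Introduction

A natural way to check a model $F_0(y\mid\boldsymbol x)$ for the conditional cumulative distribution function (*cdf*) $F(y\mid \boldsymbol x)$ of $Y$ given $\boldsymbol X\in\mathbb R^d$ is to compute a nonparametric estimator $\hat F$ and to reject

$$H_0:\ F=F_0 \tag{1.1}$$

when $\hat F$ is far from $F_0$. The idea goes back to Bickel and Rosenblatt (1973). One fit then serves to assess any number of models, and replaces them if all are rejected.

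Ducharme and Ferrigno (2012) develop such a test from a local polynomial estimator of order $p$ and a generalized Cramér-von Mises distance. With $s=p+1$, their bandwidth must satisfy $\log n/(nh^d)\to0$ and $nh^{2s+d/2}\to0$. This is possible only if $d<4s$, that is $d\le7$ for a local linear fit. They regard the restriction as undesirable and attribute it to their tools. They also note that a bandwidth that is best for estimation need not suit the test, and that their estimator may fail to be a proper *cdf*.

Minimax theory does not account for this restriction. The optimal rates for estimation (Stone, 1982) and for testing (Ingster, 1987; Arias-Castro *et al.*, 2018) are

$$r_n^*=n^{-s/(2s+d)},\qquad \rho_n^*=n^{-2s/(4s+d)}.$$

The second is attained in every dimension by statistics that smooth the null model along with the data, a device used by Härdle and Mammen (1993).

The limits of substituting an estimator into a functional have been studied in other settings. Goldstein and Messer (1992) and McGrath and Mukherjee (2022) examine the undersmoothing of particular estimators. Gogolashvili (2026) quantifies the loss of the plug-in estimator of a kernel Stein discrepancy. The closest results that cover arbitrary estimators are those of Bickel and Ritov (2003), on minimax estimators that are also efficient for many functionals, and of Derumigny and Schmidt-Hieber (2023), on the bias-variance trade-off. To our knowledge, no bound beyond $\rho_n^*$ is available for tests that compare an arbitrary estimator directly with the null.

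This paper gives such bounds for bounded estimators, in the setting of Section 2. They exceed $\rho_n^*$ by a power of $n$ in large dimensions. When the critical value is free of the null, the condition $d<4s$ is necessary for any uniformly consistent estimator to give a rate-optimal test. Critical values computed from the null do better, but if the estimator is also to be rate-optimal, a second limit appears at $d=(2+2\sqrt5)s$. For $s=2$ the two limits are $d\le7$ and $d\le12$.

Section 2 defines the tests. Sections 3 and 4 treat the two kinds of critical values. Section 5 compares the rates and lists what remains open. The proofs are gathered in Section 6.

## 2. The model and the class of tests

Let $(\boldsymbol X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. Write $\mathbf X$ for the design, $\mathbf Y$ for the responses and $\omega$ for an independent source of randomness. Fix $s,L>0$, and put $p=\lceil s\rceil-1$ and $F_*(y\mid\boldsymbol x)=y$. The norm and inner product of $L_2([0,1]^{d+1})$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $a_n\gtrsim b_n$ when $\liminf a_n/b_n>0$.

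*Assumption X*: $\boldsymbol X_i$ is uniform on $[0,1]^d$.

*Assumption F*: $F$ and $F_0$ belong to the class $\mathcal F$ of conditional *cdf*s on $[0,1]$ whose densities satisfy $1/2\le f(y\mid\boldsymbol x)\le2$ and for which $\sup_y\|F(y\mid\cdot)-y\|_{C^s}\le L$.

Here $\|\cdot\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $p$ and of the $(s-p)$-Hölder constants of those of order $p$.

An estimator $\hat F$ is a function on $[0,1]^{d+1}$ computed from $(\mathbf X,\mathbf Y,\omega)$, without reference to $F_0$. It need not be linear, smooth or monotone. All maps are assumed jointly measurable. Throughout, $r_n\to0$ and $r_n\gtrsim r_n^*$.

*Assumption B*: For some constant $\mathcal M$, $\sup_{F\in\mathcal F}\mathbb P_F[\sup|\hat F|>\mathcal M]\to0$.

*Assumption R*: $\|\hat F-F\|=O_p(r_n)$, uniformly in $F\in\mathcal F$.

For $\nu\in\{0,1\}$, define

$$D_\nu(\hat F,F_0)=\iint\big(\hat F(y\mid\boldsymbol x)-F_0(y\mid\boldsymbol x)\big)^2f_0(y\mid\boldsymbol x)^\nu\,dy\,d\boldsymbol x .$$

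Up to normalization, both are statistics of the form used by Ducharme and Ferrigno (2012). The case $\nu=1$ has the weights of their simulations, and $\nu=0$ is the unweighted distance. We consider the tests that reject (1.1) when

$$D_\nu(\hat F,F_0)>A_n(\mathbf X,\mathbf Y,\omega)+B_n(F_0,\mathbf X,\omega), \tag{2.1}$$

where $A_n$ and $B_n$ are arbitrary real functions. Some such restriction is needed, since a critical value depending freely on both $F_0$ and $\mathbf Y$ could reproduce any test.

We call the critical value *pivotal* when $B_n=0$. For $\nu=1$, the asymptotic critical value of Ducharme and Ferrigno is pivotal, as the substitution $u=F_0(y\mid\boldsymbol x)$ in their (7.5) and (7.6) shows. The bootstrap of their Remark 7.6 gives a critical value of the form $B_n(F_0,\mathbf X,\omega)$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1/2$. A test has *separation* $\rho_n$ if, with $F$ and $F_0$ ranging over $\mathcal F$,

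$$\limsup_n\sup_{F_0}\mathbb P_{F_0}[\text{reject }F_0]\le\alpha,\qquad \limsup_n\sup_{\|F-F_0\|\ge\rho_n}\mathbb P_F[\text{accept }F_0]\le\beta. \tag{2.2}$$

The test is *rate-optimal* if $\rho_n=O(\rho_n^*)$. The estimator is *rate-optimal* if Assumption R holds with $r_n=r_n^*$.

Note that the lower bounds below remain valid when the distance and the norm are restricted to a fixed subcube of $[0,1]^d$, since all the perturbations in the proofs can be placed there.

## 3. The case of pivotal critical values

Set

$$\rho_n^{\rm P}=\max\Big\{\rho_n^*,\ (nr_n^2)^{-s/d}\Big\}.$$

The following result is proved in Subsection 6.2.

**Theorem 3.1:** *Suppose Assumptions X and F, and let $\nu\in\{0,1\}$.*

*a) Under Assumptions B and R, every test (2.1) with a pivotal critical value and separation $\rho_n$ satisfies $\rho_n\gtrsim\rho_n^{\rm P}$.*

*b) If $r_n^2\log n\to0$, there exist a randomized estimator satisfying Assumptions B and R and a non-random pivotal critical value for which (2.1) has separation $O(\rho_n^{\rm P})$.*

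When $r_n=r_n^*$, we get $\rho_n^{\rm P}=r_n^*$. Thus a rate-optimal estimator cannot give a separation smaller in order than its own error. Giving up accuracy, as undersmoothing does, is necessary for every estimator.

If $d\ge4s$, then $n^{-s/d}\ge\rho_n^*$, so $\rho_n^{\rm P}/\rho_n^*\to\infty$ whenever $r_n\to0$. If $d<4s$, the choice $r_n^2=n^{(d-4s)/(d+4s)}$ gives $\rho_n^{\rm P}=\rho_n^*$. Hence we have the following.

**Corollary 3.2:** *Under Assumptions X and F and for $\nu\in\{0,1\}$, a rate-optimal test (2.1) with a pivotal critical value, based on an estimator that satisfies Assumption B and is $L_2$-consistent uniformly over $\mathcal F$, exists if and only if $d<4s$.*

This is exactly the range allowed by the bandwidth conditions of Ducharme and Ferrigno.

## 4. The case of critical values computed from the null

We now allow any $B_n$ in (2.1). Set

$$\rho_n^{\rm B}=\max\Big\{\rho_n^*,\ \big(n^2r_n^{d/(2s)}\big)^{-s/(2s+d)}\Big\}.$$

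The next two results are proved in Subsections 6.3 and 6.4.

**Theorem 4.1:** *Suppose Assumptions X, F, B and R with $r_n=o(n^{-s/(2s+2d)})$, and let $\nu\in\{0,1\}$. Then every test (2.1) with separation $\rho_n$ satisfies $\rho_n\gtrsim\rho_n^{\rm B}$.*

**Theorem 4.2:** *Suppose Assumptions X and F, and let $\nu=0$.*

*a) There exist an estimator that satisfies Assumption R and is a proper cdf for every $\boldsymbol x$, a statistic $A_n$ and a non-random $B_n$, for which (2.1) has separation $O(\rho_n^{\rm B})$.*

*b) If Assumption B is not required, the estimator and the test (2.1) can both be rate-optimal, for all $d$ and $s$.*

At $r_n=r_n^*$, the second term in $\rho_n^{\rm B}$ equals

$$n^{-s(8s+3d)/(2(2s+d)^2)}.$$

It is at most $\rho_n^*$ exactly when $(8s+3d)(4s+d)\ge4(2s+d)^2$, that is, when $d^2-4sd-16s^2\le0$.

**Corollary 4.3:** *Suppose Assumptions X and F. If $d>(2+2\sqrt5)s$ and $\nu\in\{0,1\}$, no rate-optimal estimator satisfying Assumption B yields a rate-optimal test (2.1). If $d\le(2+2\sqrt5)s$ and $\nu=0$, some rate-optimal estimator that is a proper cdf does.*

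Informally, the limit results from two scales. A departure of height $\rho$ can be spread over $N=\rho^{-d/s}$ cells, of which at most $n$ contain data. A bounded estimator can then move the statistic by only $\rho^2n/N$. On the other hand, an estimator of accuracy $r_n$ must follow the data on $k=r_n^{-d/s}$ larger cells, which makes the statistic fluctuate by $\sqrt k/n$. Equating the two quantities gives the second term in $\rho_n^{\rm B}$.

Theorem 4.2 b) shows that the limit is caused by boundedness. Truncating the estimator of that part to $[0,1]$ can only reduce its $L_2$ error. Yet for $d>(2+2\sqrt5)s$, it costs the test a power of $n$, whatever $A_n$ and $B_n$ are used afterwards.

## 5. Comparison of the rates

Table 5.1 gives the exponents for $s=2$, the smoothness associated with a local linear fit.

**Table 5.1:** Best exponent $e$ in the separation $n^{-e}$, under Assumption B. A dagger marks a supremum that is not attained. The last column is exact for $\nu=0$ and an upper bound for $\nu=1$.

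| $d$ | Minimax | Pivotal, rate-optimal $\hat F$ | Pivotal, consistent $\hat F$ | General (2.1), rate-optimal $\hat F$ |
|---|---|---|---|---|
| 1 | 0.4444 | 0.4000 | 0.4444 | 0.4444 |
| 7 | 0.2667 | 0.1818 | 0.2667 | 0.2667 |
| 8 | 0.2500 | 0.1667 | 0.2500† | 0.2500 |
| 12 | 0.2000 | 0.1250 | 0.1667† | 0.2000 |
| 13 | 0.1905 | 0.1176 | 0.1538† | 0.1903 |
| 20 | 0.1429 | 0.0833 | 0.1000† | 0.1319 |
| 50 | 0.0690 | 0.0370 | 0.0400† | 0.0569 |

We do not know whether Theorem 4.1 is sharp for $\nu=1$, or what the best separation is when its condition on $r_n$ fails. The latter question arises only for $d>(6+2\sqrt{13})s$, because otherwise $\rho_n^{\rm B}=O(\rho_n^*)$ for $r_n\gtrsim n^{-s/(2s+2d)}$. Our constructions use $s$, $L$ and the design density, and their purpose is to establish rates. Estimated parameters in the null model are not considered.

## 6. Technical details

Here $C$ and $c$ denote positive constants, free of $n$, $F$ and $F_0$, whose values may vary. A prime denotes $\partial/\partial y$, and $D=D_\nu$. For $N=m^d$, the *$N$-grid* is the partition of $[0,1]^d$ into cubes $Q_1,\dots,Q_N$ of side $1/m$. For the grid at hand, $n_j$ is the number of $\boldsymbol X_i$ in $Q_j$, and $\iint_{Q_j}$ is the integral over $Q_j\times[0,1]$.

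In the lower bounds we take $\mathcal M\ge1$ and replace $\hat F$ by $F_*$ when $\sup|\hat F|>\mathcal M$. This changes all probabilities by $o(1)$, so we may assume $|\hat F|\le\mathcal M$.

### 6.1 Preliminary lemmas

Fix a $C^\infty$ function $\varphi$ with compact support in $(0,1)^d$ and $\int\varphi^2=1$. Let $\varphi_j$ be its copy, of the same height, on $Q_j$. Put

$$\delta=c_0N^{-s/d},\qquad R_j=\delta\,\varphi_j(\boldsymbol x)\sqrt2\sin(\pi y),\qquad R_{\boldsymbol\sigma}=\sum_{j=1}^N\sigma_jR_j,\quad\boldsymbol\sigma\in[-1,1]^N. \tag{6.1}$$

The $C^s$ norm of $R_{\boldsymbol\sigma}(\cdot,y)$ and $\sup|R'_{\boldsymbol\sigma}|$ are at most $Cc_0$. We fix $c_0$ so small that adding any two such functions to $F_*$, even from different grids, gives an element of $\mathcal F$. When $\boldsymbol\sigma\in\{\pm1\}^N$, we have $\|R_{\boldsymbol\sigma}\|=\delta$, and neither $R_{\boldsymbol\sigma}^2$ nor $R_{\boldsymbol\sigma}R'_{\boldsymbol\sigma}$ depends on $\boldsymbol\sigma$.

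Let $R$ be of the form (6.1) and $E=\hat F-F$. Because $\int R^2R'dy=0$,

$$D(\hat F,F+R)=D(\hat F,F)+\iint(\nu E^2R'-2ERf^\nu)+\iint(R^2f^\nu-2\nu ERR'). \tag{6.2}$$

The first lemma is Ingster's bound in our model.

**Lemma 6.1:** *Any test with separation $\rho_n$ satisfies $\rho_n\gtrsim\rho_n^*$.*

*Proof:* Otherwise, along a subsequence, choose $N$ with $\rho_n\le\delta=o(\rho_n^*)$. Let $\boldsymbol\sigma,\tilde{\boldsymbol\sigma}$ be independent and uniform on $\{\pm1\}^N$. Under $F_*$, the likelihood ratio of the mixture of the $F_*+R_{\boldsymbol\sigma}$ has second moment

$$\mathbb E\big(1+\langle R'_{\boldsymbol\sigma},R'_{\tilde{\boldsymbol\sigma}}\rangle\big)^n\le\cosh^N(\pi^2n\delta^2/N)\le\exp\{\pi^4n^2\delta^4/(2N)\}\to1 .$$

This contradicts (2.2). ■

**Lemma 6.2:** *Let $F$ be $F_*$ plus a function of the form (6.1), possibly zero, on any grid. Take an $N$-grid with $\delta\gtrsim\rho_n^*$. Let $\boldsymbol\sigma,\tilde{\boldsymbol\sigma}$ be independent and uniform on $\{\pm1\}^N$, and draw the sample from $F+R_{\boldsymbol\sigma}$. With $E=\hat F-F$, put*

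$$\ell_j=\iint(\nu E^2R_j'-2ER_jf^\nu),\qquad\Lambda=\sum\sigma_j\ell_j,\qquad\tilde\Lambda=\sum\tilde\sigma_j\ell_j .$$

*Then, with the convention $0/0=0$,*

$$a)\ \ \mathbb E|\Lambda|+\mathbb E|\tilde\Lambda|\le C\delta^2n/N,\qquad\qquad b)\ \ \mathbb E\big(\Lambda^2/\|E\|^2\big)\le C\delta^4n/N .$$

*Proof:* As $E$ is bounded, $|\ell_j|\le C\delta\iint_{Q_j}|E|$. Thus $|\ell_j|\le C\delta/N$ and $\sum\ell_j^2\le C\delta^2\|E\|^2/N$.

Given $(\mathbf X,\mathbf Y,\omega)$, the $\ell_j$ are fixed and the $\sigma_j$ are independent. Their means are $\mu_j=(L_j^+-L_j^-)/(L_j^++L_j^-)$, where $L_j^\pm$ is the likelihood of the responses in $Q_j$ when $\sigma_j=\pm1$. Subadditivity of the squared Hellinger distance gives

$$\mathbb E(\mu_j^2\mid\mathbf X)=\int\frac{(L_j^+-L_j^-)^2}{2(L_j^++L_j^-)}\le\int\Big(\sqrt{L_j^+}-\sqrt{L_j^-}\Big)^2\le C\delta^2n_j .$$

Hence $\mathbb E\sum\mu_j^2\le C\delta^2n$. Since $\sqrt{n_j}\le n_j$, also $\mathbb E\sum|\mu_j|\le C\delta n$.

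Separating the conditional mean of $\Lambda$ from its fluctuation, we get

$$\mathbb E|\Lambda|+\mathbb E|\tilde\Lambda|\le C\delta^2n/N+C\delta N^{-1/2}.$$

Moreover, $\mathbb E(\Lambda^2\mid\mathbf X,\mathbf Y,\omega)\le(1+\sum\mu_j^2)\sum\ell_j^2$. Both claims follow, because $\delta\gtrsim\rho_n^*$ implies $n\delta^2\gtrsim\sqrt N\ge1$. ■

For the constructions, let $\Pi_N$ be the orthogonal projection, acting on $\boldsymbol x$, onto the piecewise polynomials of degree at most $p$ on the $N$-grid. Its kernel is bounded by $CN$ and vanishes unless both arguments lie in the same cube. Write $G=F-F_*$ and $G_0=F_0-F_*$. By Taylor's formula, $\sup|\Pi_NG-G|\le CN^{-s/d}$. Put

$$Z_i(y)=\mathbb I\{Y_i\le y\}-y,\qquad \xi_i(\boldsymbol x,y)=\Pi_N(\boldsymbol x,\boldsymbol X_i)Z_i(y),\qquad\bar\xi=n^{-1}\sum\xi_i,$$

so that $\mathbb E\xi_i=\Pi_NG$. For a self-adjoint operator $T$ with $0\le T\le2I$, possibly depending on $F_0$, define

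$$U(F_0)=\frac1{n(n-1)}\sum_{i\ne j}\langle T(\xi_i-G_0),\xi_j-G_0\rangle .$$

Its mean is $\mu=\langle T(\Pi_NG-G_0),\Pi_NG-G_0\rangle$.

**Lemma 6.3:** *Let $t\ge1/n$ be such that $\mathbb E\langle T\xi_1,\xi_2\rangle^2\le Cn^2t^2$ for all $F$, and $\mu\le Ct$ when $F=F_0$. There are constants $C_1,C_2$ such that the test rejecting when $U(F_0)>C_1t$ has level $\alpha$, and has power at least $1-\beta$ when $\mu\ge C_2t$.*

*Proof:* For $\psi\in L_2$ we have $\langle\psi,\xi_1\rangle=\int(\Pi_N\psi)(\boldsymbol X_1,y)Z_1(y)dy$, so $\mathbb E\langle\psi,\xi_1\rangle^2\le\|\psi\|^2$. Apply this to $\psi=T(\Pi_NG-G_0)$, for which $\|\psi\|^2\le2\mu$. Hoeffding's decomposition then gives

$$\mathbb V(U(F_0))\le \frac{8\mu}{n}+\frac{2\,\mathbb E\langle T\xi_1,\xi_2\rangle^2}{n(n-1)}\le C(\mu t+t^2).$$

Both claims follow from Chebyshev's inequality. ■

### 6.2 Proof of Theorem 3.1

*a)* By Lemma 6.1, it suffices to exclude that $\rho_n=o((nr_n^2)^{-s/d})$ along a subsequence. In that case, take the finest grid with $\delta\ge\rho_n$. Then $\delta\asymp\rho_n\gtrsim\rho_n^*$ and $nr_n^2/N\to0$. Also $\delta=o(r_n)$, since $r_n\gtrsim r_n^*$.

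Draw $\boldsymbol\sigma$ uniformly from $\{\pm1\}^N$ and the sample from $F_*+R_{\boldsymbol\sigma}$. With probability at least $1-\alpha-\beta-o(1)$, the true *cdf* is accepted and $F_*$ is rejected, so that

$$D(\hat F,F_*+R_{\boldsymbol\sigma})\le A_n<D(\hat F,F_*). \tag{6.3}$$

Now $E=\hat F-F_*$ satisfies $\|E\|=O_p(r_n)$. By (6.2) and Lemma 6.2 b),

$$D(\hat F,F_*+R_{\boldsymbol\sigma})-D(\hat F,F_*)=\Lambda+\delta^2\big(1+O(\|E\|)\big)=\delta^2\Big(1+O_p\big(r_n\sqrt{n/N}\big)+O_p(r_n)\Big).$$

This is positive with probability tending to one, which contradicts (6.3).

*b)* Write $\rho=\rho_n^{\rm P}$ and take $N\asymp\rho^{-d/s}$. Then $N/n\lesssim r_n^2$, $\rho\lesssim r_n$ and $\sqrt N/n\lesssim\rho^2$. Since $N\log n/n\to0$, the event $\max n_j\le2n/N$ has probability tending to one. On this event $|\bar\xi|\le C$, and pointwise

$$\hat V:=\frac1{n(n-1)}\sum(\xi_i-\bar\xi)^2\le v,$$

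where $v$ is a fixed multiple of $N/n$.

Let $\varepsilon(\boldsymbol x)$ consist of independent random signs on the cubes of the $n^{4d}$-grid. On the above event set

$$\hat F=F_*+\bar\xi+\varepsilon\,(v-\hat V)^{1/2},$$

and set $\hat F=F_*$ otherwise. Assumption B holds. So does Assumption R, because $\mathbb E\|\bar\xi-G\|^2+v\le C(\rho^2+N/n)$.

Let $T$ be multiplication by $f_0^\nu$. Pointwise, $(\bar\xi-G_0)^2-\hat V$ is the average of $(\xi_i-G_0)(\xi_j-G_0)$ over $i\ne j$. Since $\iint f_0^\nu=1$,

$$D(\hat F,F_0)=v+U(F_0)+2\iint\varepsilon\,(v-\hat V)^{1/2}(\bar\xi-G_0)f_0^\nu .$$

Given the sample, the last term is centered with variance at most $Cn^{-4d}$. It is therefore $o_p(\rho^2)$, uniformly in $F$ and $F_0$.

The quantity $|\langle T\xi_1,\xi_2\rangle|$ is at most $CN$ and vanishes unless $\boldsymbol X_1$ and $\boldsymbol X_2$ share a cube. Hence $\mathbb E\langle T\xi_1,\xi_2\rangle^2\le CN$. Moreover $\mu\asymp\|\Pi_NG-G_0\|^2$, and this norm differs from $\|F-F_0\|$ by at most $C\rho$. Lemma 6.3 with $t=\rho^2$ shows that $A_n=v+C\rho^2$, for large enough $C$, gives separation $O(\rho)$. ■

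### 6.3 Proof of Theorem 4.1

We use Theorem 8 of Carbery and Wright (2001) in the following form. If $\boldsymbol\theta$ has a log-concave density on $\mathbb R^k$ and $\Gamma\ne0$ is a polynomial of degree at most two, then, with an absolute constant $C$,

$$\mathbb P[|\Gamma(\boldsymbol\theta)|\le t]\le C\,t^{1/2}\big(\mathbb E\Gamma^2(\boldsymbol\theta)\big)^{-1/4},\qquad t>0. \tag{6.4}$$

For $k=1$ we also need the following, where a dot denotes the derivative in $\theta$:

$$\mathbb V(\Gamma(\theta))\ge c\,\mathbb V(\theta)\,\mathbb E\dot\Gamma^2(\theta). \tag{6.5}$$

To prove (6.5), standardize $\theta$. Its density is then at most 1 (Lovász and Vempala, 2007, Lemma 5.5). Center $\Gamma$ and scale it so that its largest coefficient has modulus 1, whence $\mathbb E\dot\Gamma^2\le5$. By (6.4) for the uniform law on $[-2,2]$, the set $\{|\theta|\le2,\ |\Gamma|\le t\}$ has length at most $C\sqrt t$. Hence $\mathbb P[|\Gamma|\le t]\le C\sqrt t+1/4\le1/2$ for some absolute $t>0$, which gives (6.5).

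Now take a $k$-grid, with $k\to\infty$. Write $\tau=c_0k^{-s/d}$ and $S_j$ for the corresponding $\delta$ and $R_j$ of (6.1). Put

$$F_{\boldsymbol\theta}=F_*+\sum_{j=1}^k\theta_jS_j,\qquad\lambda=n\tau^2/k .$$

Let the $\theta_j$ be independent with density proportional to $(1-t^2)^4$ on $[-1,1]$. The logarithmic derivative $g_j=-8\theta_j/(1-\theta_j^2)$ satisfies $\mathbb Eg_j^2+\mathbb E\dot g_j^2<\infty$.

Independently, let $\boldsymbol\sigma$ be uniform on $\{\pm1\}^N$, and draw the sample from $F_{\boldsymbol\theta}+R_{\boldsymbol\sigma}$. Given $(\boldsymbol\theta,\boldsymbol\sigma,\mathbf X,\omega)$, let $\tilde{\mathbf Y}$ be an independent copy of $\mathbf Y$. Let $\tilde F$ be the estimator computed from $(\mathbf X,\tilde{\mathbf Y},\omega)$. Denote by $\mathcal G$ the sigma-field generated by $(\boldsymbol\sigma,\mathbf X,\mathbf Y,\omega)$, and by $\tilde{\mathcal G}$ the one obtained by adding $\tilde{\mathbf Y}$.

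Step 2 of the next proof correlates the estimator with the score and compares it with an independent copy. This is the score attack of Cai *et al.* (2023). Bun *et al.* (2023) use a related fingerprinting argument for replicable algorithms. We need a version that holds in probability.

**Lemma 6.4:** *Suppose $\lambda\to\infty$, $\lambda=o(k)$ and $\|\hat F-F_{\boldsymbol\theta}\|=o_p(\tau)$. If $a$ is $\tilde{\mathcal G}$-measurable and $\eta=o(\sqrt k/n)$, then*

$$\mathbb P\big[|D(\hat F,F_{\boldsymbol\theta})-D(\tilde F,F_{\boldsymbol\theta})-a|\le\eta\big]\to0 .$$

*Proof:* In this proof $Q_j$ and $n_j$ refer to the $k$-grid. Because $n/k=\lambda/\tau^2\gtrsim k^{2s/d}$, the event $\max n_j\le2n/k$ has probability tending to one. It involves only $\mathbf X$, and we condition on it throughout.

*Step 1: derivatives and scores.* By (6.2), $D(\hat F,F_{\boldsymbol\theta})$ is a sum of quadratic polynomials in the separate $\theta_j$, with $\mathcal G$-measurable coefficients. Let

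$$u_j=\frac k{\tau^2}\,\frac{\partial}{\partial\theta_j}D(\hat F,F_{\boldsymbol\theta}),$$

which is affine in $\theta_j$. Define $\tilde u_j$ in the same way from $\tilde F$.

Put $E=\hat F-F_{\boldsymbol\theta}$ and $e_j=k\iint_{Q_j}|E|$. Then $e_j\le C$ and $\sum e_j^2\le k\|E\|^2$. Apply (6.2) with $F=F_{\boldsymbol\theta}$ and $R$ a multiple of $S_j$, noting that $\iint S_j^2f_{\boldsymbol\theta}^\nu=\tau^2/k$. This gives $|u_j|\le Ce_j/\tau$ and $|\dot u_j-2|\le Ce_j$. Hence $|\dot u_j|\le C$ and

$$\sum u_j^2=o_p(k),\qquad\sum\tilde u_j^2=o_p(k),\qquad\sum\dot u_j=2k+o_p(k). \tag{6.6}$$

The score of $\mathbf Y$ for $\theta_j$ is

$$z_j=\sum_{i:\boldsymbol X_i\in Q_j}\frac{S_j'}{1+R'_{\boldsymbol\sigma}+\theta_jS_j'}(\boldsymbol X_i,Y_i).$$

Given $(\boldsymbol\theta,\boldsymbol\sigma,\mathbf X,\omega,\tilde{\mathbf Y})$, all the summands are independent, centered and bounded by $C\tau$. The conditional second and fourth moments of $z_j$ are therefore at most $C\lambda$ and $C\lambda^2$. Also $0\le-\dot z_j\le C\lambda$.

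Each factor of the likelihood is affine in a single $\theta_j$. Thus, given $\mathcal G$ or given $\tilde{\mathcal G}$, the $\theta_j$ are independent with log-concave densities. These densities vanish at $\pm1$, together with their derivatives. Let $I_j$ and $\tilde I_j$ be their respective Fisher informations for location. Integration by parts gives

$$I_j=\mathbb E\big((z_j+g_j)^2\mid\mathcal G\big)=\mathbb E(-\dot z_j-\dot g_j\mid\mathcal G)\le C\lambda+\mathbb E(|\dot g_j|\mid\mathcal G).$$

Likewise $\tilde I_j\le C\lambda+\mathbb E(|\dot g_j|\mid\tilde{\mathcal G})$. Since $\mathbb E\dot g_j^2<\infty$,

$$\max_jI_j\le C\lambda+O_p(\sqrt k)=o_p(k),\qquad\mathbb E\tilde I_j^2\le C\lambda^2. \tag{6.7}$$

*Step 2: the two estimators differ.* Given $\mathcal G$, the variables $W_j=u_j(z_j+g_j)+\dot u_j$ are independent, and they are centered by integration by parts.

Let $\bar u_j$ be the maximum of $|u_j|$ over $\theta_j\in[-1,1]$. Both $\bar u_j$ and $\dot u_j$ are $\mathcal G$-measurable, and $\bar u_j\le|u_j|+C$. By (6.6) and (6.7),

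$$\mathbb V\Big(\sum W_j\ \Big|\ \mathcal G\Big)\le\sum\bar u_j^2I_j=o_p(k^2).$$

Thus $\sum W_j=o_p(k)$. The Cauchy-Schwarz inequality gives $\sum u_jg_j=o_p(k)$. Therefore $\sum u_jz_j=-2k+o_p(k)$.

Given $(\boldsymbol\theta,\boldsymbol\sigma,\mathbf X,\omega,\tilde{\mathbf Y})$, the sum $\sum\tilde u_jz_j$ is centered with variance at most $C\lambda\sum\tilde u_j^2=o_p(k^2)$. We conclude that

$$\sum(\tilde u_j-u_j)z_j=2k+o_p(k). \tag{6.8}$$

Put $V=\sum(u_j-\tilde u_j)^2/\tilde I_j$. The square of the left side of (6.8) is at most $V\sum\tilde I_jz_j^2$. By (6.7) and the fourth moment bound, $\mathbb E\sum\tilde I_jz_j^2\le Ck\lambda^2$. Hence $1/V=O_p(\lambda^2/k)$. Markov's inequality gives $V/\mathbb E(V\mid\tilde{\mathcal G})=O_p(1)$, so

$$1/\mathbb E(V\mid\tilde{\mathcal G})=O_p(\lambda^2/k). \tag{6.9}$$

*Step 3: anti-concentration.* Given $\tilde{\mathcal G}$, the variable

$$\Gamma=\frac k{\tau^2}\big(D(\hat F,F_{\boldsymbol\theta})-D(\tilde F,F_{\boldsymbol\theta})-a\big)$$

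is a sum of quadratic polynomials in the independent $\theta_j$, with derivatives $u_j-\tilde u_j$. The Cramér-Rao inequality gives $\mathbb V(\theta_j\mid\tilde{\mathcal G})\ge1/\tilde I_j$. Then (6.5) yields

$$\mathbb E(\Gamma^2\mid\tilde{\mathcal G})\ge\mathbb V(\Gamma\mid\tilde{\mathcal G})\ge c\,\mathbb E(V\mid\tilde{\mathcal G}).$$

Finally, $k\eta/\tau^2=o(\sqrt k/\lambda)$. By (6.4) and (6.9), $\mathbb P[|\Gamma|\le k\eta/\tau^2\mid\tilde{\mathcal G}]=o_p(1)$. Taking expectations completes the proof. ■

**Proof of Theorem 4.1:** By Lemma 6.1, it suffices to exclude that, along a subsequence,

$$\rho_n=o\Big(\big(n^2r_n^{d/(2s)}\big)^{-s/(2s+d)}\Big).$$

In that case, take the finest $N$-grid with $\delta\ge\rho_n$. Then $\delta\asymp\rho_n\gtrsim\rho_n^*$, $\delta=o(r_n)$ and $\delta^2n/N=o(r_n^{-d/(2s)}/n)$.

Choose $k$ so that $\tau/r_n\to\infty$, slowly enough that $\tau=o(n^{-s/(2s+2d)})$ and $\delta^2n/N=o(\sqrt k/n)$. Then

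$$\lambda\asymp n\tau^{2+d/s}\to\infty,\qquad\lambda/k\asymp n\tau^{2+2d/s}\to0,\qquad\|\hat F-F_{\boldsymbol\theta}\|\le O_p(r_n)+\delta=o_p(\tau).$$

So Lemma 6.4 applies. Choose also $\eta=o(\sqrt k/n)$ with $\delta^2n/N=o(\eta)$.

Let $\tilde{\boldsymbol\sigma}$ be a further independent vector of uniform signs. Write $B_{\boldsymbol\sigma}=B_n(F_{\boldsymbol\theta}+R_{\boldsymbol\sigma},\mathbf X,\omega)$. The pair $(B_{\boldsymbol\sigma},B_{\tilde{\boldsymbol\sigma}})$ is exchangeable, so $\mathbb P[B_{\boldsymbol\sigma}\le B_{\tilde{\boldsymbol\sigma}}]\ge1/2$. Moreover, $\|R_{\boldsymbol\sigma}-R_{\tilde{\boldsymbol\sigma}}\|\ge\delta$ with probability tending to one.

Put $\gamma=1/2-\alpha-\beta>0$. By (2.2), with probability at least $\gamma-o(1)$,

$$D(\hat F,F_{\boldsymbol\theta}+R_{\boldsymbol\sigma})\le A_n+B_{\boldsymbol\sigma}\le A_n+B_{\tilde{\boldsymbol\sigma}}<D(\hat F,F_{\boldsymbol\theta}+R_{\tilde{\boldsymbol\sigma}}).$$

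By (6.2), the outer terms equal $D(\hat F,F_{\boldsymbol\theta})+q_1+q_2$ plus $\Lambda$ and $\tilde\Lambda$ respectively, where

$$q_1=\iint\big(R_{\boldsymbol\sigma}^2f_{\boldsymbol\theta}^\nu+2\nu F_{\boldsymbol\theta}R_{\boldsymbol\sigma}R_{\boldsymbol\sigma}'\big),\qquad q_2=-2\nu\iint\hat FR_{\boldsymbol\sigma}R'_{\boldsymbol\sigma}.$$

Here $q_1$ depends only on $\boldsymbol\theta$, and $q_2$ only on $\hat F$. Lemma 6.2 a), applied given $\boldsymbol\theta$, shows that $|\Lambda|+|\tilde\Lambda|=o_p(\eta)$. Hence

$$\mathbb P\big[|D(\hat F,F_{\boldsymbol\theta})-(A_n-q_2)-(B_{\boldsymbol\sigma}-q_1)|\le\eta\big]\ge\gamma-o(1).$$

This event and its analogue for $\tilde{\mathbf Y}$ are conditionally independent and equally likely, given $(\boldsymbol\theta,\boldsymbol\sigma,\mathbf X,\omega)$. By Jensen's inequality, both occur with probability at least $\gamma^2-o(1)$.

The term $B_{\boldsymbol\sigma}-q_1$ is common to the two events. When both occur,

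$$|D(\hat F,F_{\boldsymbol\theta})-D(\tilde F,F_{\boldsymbol\theta})-a|\le2\eta,$$

where $a$ is the difference between the two values of $A_n-q_2$. Since $a$ is $\tilde{\mathcal G}$-measurable, this contradicts Lemma 6.4. ■

### 6.4 Proof of Theorem 4.2

*a) The estimator.* Write $\rho=\rho_n^{\rm B}$, and note that $\rho\lesssim r_n$. We use three constants fixed below: an integer $m_0$, a small $c_1$ and a large $C_3$.

Take $k=m_1^d\asymp r_n^{-d/s}$ and $N=m^d\asymp\rho^{-d/s}$, with $m$ a multiple of $m_0m_1$. Take an integer $J\asymp1/r_n$ with $1/J\ge C_3k^{-s/d}$. Set

$$\kappa=c_1\min\{(k/N)^{1/2},\ n/N\}.$$

The two terms in $\rho_n^{\rm B}$ ensure, respectively, that $\rho^2\gtrsim\sqrt N/n$ and $\rho^2n/N\gtrsim\sqrt k/n$. Therefore

$$\kappa^2N\le k,\qquad\kappa\rho^2\gtrsim\sqrt k/n. \tag{6.10}$$

Let $P$ average in $\boldsymbol x$ over the cubes of the $N$-grid. Let $H$ average in $y$ over the intervals $[(l-1)/J,l/J)$. Put $\Pi=\Pi_kH$, an orthogonal projection, and

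$$T=\Pi+\kappa(I-\Pi)P(I-\Pi)=\kappa P+KH,$$

where $K=\Pi_k+\kappa K_1$ and $K_1=\Pi_kP\Pi_k-\Pi_kP-P\Pi_k$. Then $0\le T\le I$ and $T=\Pi_NT\Pi_N$. For $0\le y<1$, define

$$\hat F=F^\circ+T\bar\xi,\qquad F^\circ=\tfrac14F_*+\tfrac34HF_* . \tag{6.11}$$

On each cube of the $k$-grid, the kernel of $\Pi_k$ is $k\sum_l\chi_l\otimes\chi_l$, with a bounded number of uniformly bounded polynomials $\chi_l$. Thus $K(\boldsymbol x,\cdot)$ is $k$ times a combination, with bounded coefficients, of the functions $\chi_l$ and $P\chi_l$ on the cube containing $\boldsymbol x$. The same description shows that $K_1$ has bounded norm on $L_\infty$.

We have

$$T\xi_i=\kappa P(\boldsymbol x,\boldsymbol X_i)Z_i(y)+K(\boldsymbol x,\boldsymbol X_i)HZ_i(y),$$

where the kernel of $P$ equals $N$ when both arguments share a cube of the $N$-grid and is zero otherwise. It follows that

$$\mathbb E\|T\xi_1\|^2+\mathbb E\langle T\xi_1,\xi_2\rangle^2\le C(\kappa^2N+k)\le Ck. \tag{6.12}$$

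*Accuracy.* We have $\|F^\circ-F_*\|\le1/J$. Because $I-T=(I-\Pi)(I-\kappa P)(I-\Pi)$ and $|G'|\le1$,

$$\|(I-T)G\|\le\|(I-\Pi)G\|\le1/J+Ck^{-s/d}.$$

With (6.12), this gives $\mathbb E\|\hat F-F\|^2\le C(r_n^2+k/n)\le Cr_n^2$.

*The test.* Expanding the squares gives

$$D_0(\hat F,F_0)=U(F_0)+\Big\{\|\hat F-F_*\|^2-U(F_*)\Big\}+\Big\{\langle(I-T)G_0,G_0\rangle-2\langle F^\circ-F_*,G_0\rangle\Big\}.$$

Take the first brace as $A_n$, and the second brace plus $C_1\sqrt k/n$ as $B_n$. Then (2.1) is the test of Lemma 6.3 with $t=\sqrt k/n$. With $\Delta=F-F_0$, the mean of $U(F_0)$ is

$$\mu=\langle T\Delta,\Delta\rangle=\|\Pi\Delta\|^2+\kappa\|P(I-\Pi)\Delta\|^2\ge\tfrac\kappa2\|P\Delta\|^2,$$

and it vanishes under $H_0$.

We next bound $\|P\Delta\|$ from below. Bounds of this kind are known (Arias-Castro *et al.*, 2018), and we include a short proof. Let $\Delta_1$ be the projection of $\Delta$ onto piecewise polynomials in $\boldsymbol x$ of degree at most $p$ on cubes of side $m_0/m$. Then $\|\Delta-\Delta_1\|\le C(m_0/m)^s$. Poincaré's inequality and the equivalence of norms on polynomials give

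$$\|(I-P)\Delta_1\|\le Cm^{-1}\|\nabla_{\boldsymbol x}\Delta_1\|\le Cm_0^{-1}\|\Delta\|,$$

with the gradient taken cube by cube. Fix $m_0$ so that the last factor $Cm_0^{-1}$ is at most $1/2$. Then $\|P\Delta\|\ge\|\Delta\|/2-C\rho$. By (6.10), (6.12) and Lemma 6.3, the separation is $O(\rho)$.

*Properness.* We show that (6.11) is nondecreasing in $y$, with values in $[0,1]$, for all $\boldsymbol x$, with probability tending to one uniformly in $F$. On that event we complete it by $\hat F(1\mid\boldsymbol x)=1$. Otherwise we replace it by $F_*$, which affects neither Assumption R nor (2.2). Write $\hat F=F_1+F_2$, with

$$F_1=\tfrac14F_*+\kappa P\bar\xi,\qquad F_2=H\big(\tfrac34F_*+K\bar\xi\big).$$

For $\boldsymbol x$ in the cube $Q_j$ of the $N$-grid,

$$F_1=\Big(\frac14-\frac{\kappa Nn_j}n\Big)y+\frac{\kappa N}n\sum_{i:\boldsymbol X_i\in Q_j}\mathbb I\{Y_i\le y\}.$$

This is nondecreasing with values in $[0,1/4]$, provided that

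$$(\kappa N/n)\max_j n_j\le1/4. \tag{6.13}$$

Put $b=s/(2s+d)$, so that $k\lesssim n^{1-2b}$. There are two cases.

If $N\ge n^{1+b}$, fix an integer $l>1+1/b$. Then $\mathbb P[\max n_j\ge l]\le N(n/N)^l\to0$, while $\kappa N/n\le c_1$.

If $N<n^{1+b}$, then $\max n_j\le C(n/N+\log n)$ with probability tending to one. Also $\kappa N/n\le\sqrt{kN}/n\lesssim n^{-b/2}$. The left side of (6.13) is then at most $Cc_1+o(1)$.

In both cases, (6.13) holds with probability tending to one when $c_1$ is small.

The function $F_2$ is a step function of $y$. Extend it by $0$ on the left and by $3/4$ on the right. It suffices to show that its $J+1$ jumps are nonnegative. Uniformly in $(\boldsymbol x,y)$,

$$\mathbb EF_2=H\big(F-\tfrac14F_*+\kappa K_1G\big)+O(k^{-s/d}).$$

The function in parentheses runs from $0$ to $3/4$. Its slope is at least $1/4-C\kappa\ge1/8$ for small $c_1$. Hence each jump of $F_2$ has mean at least $1/(16J)-Ck^{-s/d}$, which is at least $1/(32J)$ for large $C_3$.

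The random part of a jump is the centered version of $n^{-1}\sum K(\boldsymbol x,\boldsymbol X_i)\zeta_i$. Here $\zeta_i$ is the corresponding jump of $HZ_i$, extended by zero, so that $|\zeta_i|\le1$ and $\mathbb E(\zeta_i^2\mid\boldsymbol X_i)\le C/J$.

By the description of $K$, all these random parts are controlled, for all $\boldsymbol x$, by $O(kJ)$ averages. Their summands have the form $k\chi_l(\boldsymbol X_i)\zeta_i$ or $kP\chi_l(\boldsymbol X_i)\zeta_i$, are bounded by $Ck$ and have variance at most $Ck/J$. By Bernstein's inequality, the probability that some jump deviates from its mean by more than $1/(32J)$ is at most

$$CkJ\exp\{-cn/(kJ)\}.$$

This tends to zero, because $n/(kJ)\gtrsim n^{b}$.

*b)* Take $r_n=r_n^*$, $\rho=\rho_n^*$ and $\kappa=(k/N)^{1/2}$, and use (6.11) without modification. Then (6.10) holds for all $d$ and $s$. The arguments for the accuracy and for the test apply unchanged. ■

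## References

Arias-Castro, E., Pelletier, B., Saligrama, V. (2018): Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*, **30**, 448-471.

Bickel, P.J., Ritov, Y. (2003): Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, **31**, 1033-1053.

Bickel, P.J., Rosenblatt, M. (1973): On some global measures of the deviations of density function estimates. *Annals of Statistics*, **1**, 1071-1095.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., Sorrell, J. (2023): Stability is stable: connections between replicability, privacy, and adaptive generalization. arXiv:2303.12921.

Cai, T.T., Wang, Y., Zhang, L. (2023): Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

Carbery, A., Wright, J. (2001): Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, **8**, 233-248.

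Derumigny, A., Schmidt-Hieber, J. (2023): On lower bounds for the bias-variance trade-off. *Annals of Statistics*, **51**, 1510-1533.

Ducharme, G.R., Ferrigno, S. (2012): An omnibus test of goodness-of-fit for conditional distributions with applications to regression models. *Journal of Statistical Planning and Inference*, **142**, 2748-2761.

Gogolashvili, D. (2026): Minimax estimation of kernel Stein discrepancy: trace versus Hilbert-Schmidt scales. arXiv:2607.03367.

Goldstein, L., Messer, K. (1992): Optimal plug-in estimators for nonparametric functional estimation. *Annals of Statistics*, **20**, 1306-1328.

Härdle, W., Mammen, E. (1993): Comparing nonparametric versus parametric regression fits. *Annals of Statistics*, **21**, 1926-1947.

Ingster, Yu.I. (1987): Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and its Applications*, **31**, 333-337.

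Lovász, L., Vempala, S. (2007): The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, **30**, 307-358.

McGrath, S., Mukherjee, R. (2022): Nuisance function tuning for optimal doubly robust estimation. arXiv:2212.14857.

Stone, C.J. (1982): Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, **10**, 1040-1053.
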